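\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fl}[1]{\|#1\|_{\flat}}
\newcommand{\pn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On bounded random fields having the spatial moments of a Gaussian field up to a given order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
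A nonzero centered Gaussian random field is unbounded, and its spatial moments are the hafnians of its covariance. We ask whether the moments of order at most $q$ suffice to reveal this unboundedness. They do not when the covariance matrices at distinct points have eigenvalues at most $1$: on any index set, these moments are then exactly those of a field valued in $[-M,M]$, where $M=C\sqrt{q\log q}$ and $C$ is an absolute constant. The bound does not depend on the number of points, and no general bound can be smaller than $\sqrt{q-2}$. This extends to every order a second-order theorem of Ball and Prodromou on sections of the cube. Versions are given for small nonzero cumulants, for matrix-valued constraints, for sufficiently dense finite codomains in the presence of a nugget effect, and for stationary covariances on $\R^d$ whose spectral density is dominated by an integrable power of $1+|\omega|$, such as the Mat\'ern models. In contrast, we exhibit a stationary covariance that is compatible with a bounded codomain, whereas its Gaussian moments up to order four are not.
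\end{abstract}

\section{Introduction}

The subject of this article is the extent to which finitely many orders of moments restrict the values that a random field can take. Let $Z$ be a real random field on an arbitrary index set $\X$, valued in a \emph{codomain} $\cE\subseteq\R$. Its spatial moment of order $k$ is the function $\E(Z(x_1)\cdots Z(x_k))$ on $\X^k$. If $Z$ is centered and Gaussian with covariance $\rho$, the formula of \citet{Isserlis} gives
\begin{equation}
\label{eq:haf}
\E\big(Z(x_1)\cdots Z(x_k)\big)=\haf\,[\rho(x_i,x_j)]_{i,j=1}^k:=\sum_{\pi}\prod_{\{i,j\}\in\pi}\rho(x_i,x_j),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,k\}$ into pairs. The sum is zero when $k$ is odd.

\citet{EL} study which spatial moments are compatible with a given codomain. For a compact codomain, they characterize the moments of a given order by an infinite family of \emph{gap inequalities}. Their example of a valid higher-order moment is the hafnian, with $\cE=\R$. This suggests a question:
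\begin{quote}
Does the hafnian need the whole real line? More precisely, can a field with a \emph{bounded} codomain satisfy (\ref{eq:haf}) exactly for every $k\le q$?
\end{quote}
If so, no polynomial statistic of degree at most $q$ distinguishes, in expectation, the Gaussian model from a model of a bounded variable.

Three cases follow from known results.
\begin{enumerate}
\item For a pure nugget covariance, one can place independent variables on the nodes of a Gauss--Hermite quadrature. With unit variance, these nodes have size $O(\sqrt q)$.
\item If $\X$ has $n$ points and the variances are at most $1$, a bound $O(\sqrt{q+\log n})$ is possible. Indeed, by hypercontractivity, a polynomial of degree at most $q$ is at least its Gaussian mean with probability at least $9^{-q}/4$. By convex separation, any cube whose complement is less probable than this carries a law with the required moments. \citet{AH} use this argument for $k$-wise independent distributions. It gives no bound for infinite $\X$.
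\item \citet{BP} proved that, for every subspace of $\R^n$, the corresponding section of $[-1,1]^n$ carries a probability measure whose second moment dominates the identity of the subspace. As recalled in Remark \ref{rem:BP}, this settles the orders $q=2$ and $3$ for covariance matrices with eigenvalues at most $1$.
\end{enumerate}
Recent work on the matrix Spencer problem \citep{AS1,AS2,BK} provides log-concave laws, supported on sets defined by operator norm bounds, whose Fisher information is close to that of a Gaussian law. This also gives second-order information. We do not know of an earlier result that matches the moments of order four or more, for general correlations, with a bound independent of the number of points. The central limit theorem does not help directly: a normalized sum of $N$ independent bounded fields has only approximately Gaussian moments, and its range grows like $\sqrt N$.

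We prove that the eigenvalue condition in the third case is sufficient at every order $q$, with a bound $O(\sqrt{q\log q})$ that is optimal up to the logarithmic factor. The proof first builds a bounded law with almost Gaussian cumulants. It then cancels the error exactly, by means of a polynomial in auxiliary random vectors. Keeping that polynomial bounded requires solutions of the problem itself, in a matrix form. The circularity turns out to be harmless: any valid bound $b$ yields a new valid bound of order $q\log b$, and iteration removes the dependence on the dimension.

Section \ref{sec:back} contains the definitions and three lemmas. The results for an arbitrary index set are stated in Section \ref{sec:disc}, and further results for stationary fields in Section \ref{sec:stat}. Section \ref{sec:concl} concludes. Finite and binary codomains are treated in Appendix \ref{app:other}, and all the proofs are collected in Appendix \ref{app:proofs}.

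\section{Background material}
\label{sec:back}

Notation: $q\ge2$ is an integer, and $C,C_0,C_1,\ldots$ are positive absolute constants; the value of $C$ may change from line to line. The Euclidean norm and scalar product of vectors, matrices and tensors are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$, the operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. The cumulant tensor of order $k$ of a random vector $Y$ is $\kappa_k(Y)$. That of a standard Gaussian vector is $g_k$, so that $g_2=I$ and $g_k=0$ for $k\ne2$. Bounds on random quantities hold almost surely.

\subsection{Definitions}

\begin{definition}[Norm of a covariance]
For a symmetric positive semidefinite function $\rho$ on $\X\times\X$, let $\|\rho\|$ be the supremum of the eigenvalues of the matrices $[\rho(x_i,x_j)]_{i,j=1}^n$, over all $n$ and all distinct points $x_1,\ldots,x_n$.
\end{definition}

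For instance, $\|\rho\|\le\sup_x\sum_y|\rho(x,y)|$. A stationary covariance on $\Z^d$ has a finite norm if, and only if, it has a bounded spectral density.

\begin{definition}[Gaussian to order $q$]
A random field is \emph{Gaussian to order $q$}, with covariance $\rho$, if (\ref{eq:haf}) holds for all $k\le q$ and all points $x_1,\ldots,x_k$, distinct or not. A \emph{$q$-design} in $\R^m$ is a random vector whose moments of order at most $q$ are those of a standard Gaussian vector.
\end{definition}

\begin{definition}[Flattening norm]
Let $T$ be a tensor of order $k\ge2$ on $\R^m$. Splitting its $k$ indices into two non-empty groups, one for the rows and one for the columns, turns $T$ into a matrix, called a \emph{flattening}. We write $\fl{T}$ for the largest operator norm of a flattening of $T$.
\end{definition}

We write $T[y_1,\ldots,y_j]$ for the tensor of order $k-j$ obtained by contracting the first $j$ indices of $T$ with the vectors $y_1,\ldots,y_j$.

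\begin{definition}[Normalized pencil]
A \emph{pencil} on $\R^m$ is a mapping $H(y)=\sum_{j=1}^my_jA_j$, where the $A_j$ are real symmetric matrices of a common, arbitrary size. It is \emph{diagonal} if all the $A_j$ are diagonal. It is \emph{normalized} if
\begin{equation}
\label{eq:norm}
\sum_{j=1}^mA_j^2\preceq I\qquad\text{and}\qquad|H(y)|\le|y|\quad\text{for all }y\in\R^m.
\end{equation}
\end{definition}

\begin{definition}[Admissible bound]
Given $m$ and $q$, a number $b$ is \emph{admissible} if, for every normalized pencil $H$ on $\R^m$, there is a $q$-design $Y$ with $\|H(Y)\|\le b$.
\end{definition}

A diagonal pencil encodes a bounded codomain. General pencils are needed to control the tensors that appear during the construction.

\subsection{Properties}

The first lemma provides approximate designs, at a cost that is logarithmic in the accuracy.

\begin{lemma}
\label{lem:approx}
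Let $H$ be a normalized pencil on $\R^m$ and $0<\delta\le q^{-q}$. There is a centered random vector $Y$ such that $\fl{\kappa_k(Y)-g_k}\le\delta$ for $2\le k\le q$ and $\|H(Y)\|\le C\log(1/\delta)$. If $H$ is diagonal, the last bound can be replaced by $C\sqrt{\log(1/\delta)}$.
\end{lemma}

The second lemma produces any small error of this kind exactly, but with an unbounded vector.

\begin{lemma}
\label{lem:poly}
Let $\Delta_k$, $2\le k\le q$, be symmetric tensors of order $k$ on $\R^m$ with $\fl{\Delta_k}\le\eta\le q^{-7q}$. There are symmetric tensors $T_k$ of order $k$, with $\fl{T_k}\le q^q\eta$, for which the mapping
\begin{equation}
\label{eq:Phi}
\Phi(y_1,\ldots,y_{q-1})=\frac{y_1+\cdots+y_{q-1}}{\sqrt{q-1}}+\sum_{k=2}^qT_k[y_1,\ldots,y_{k-1}]
\end{equation}
sends independent standard Gaussian vectors to a centered vector with cumulants $g_k+\Delta_k$, $2\le k\le q$.
\end{lemma}

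The third lemma makes this vector bounded, at a polynomial cost in any admissible bound.

\begin{lemma}
\label{lem:replace}
Let $b\ge q$ be admissible for $m$ and $q$, and let $\Delta_k$, $2\le k\le q$, be symmetric tensors of order $k$ with $\fl{\Delta_k}\le b^{-7q}$. For every normalized pencil $H$ on $\R^m$, there is a centered random vector $X$ with $\kappa_k(X)=g_k+\Delta_k$ for $2\le k\le q$ and $\|H(X)\|\le b^5$.
\end{lemma}

\section{Bounded fields in a discrete setting}
\label{sec:disc}

In the following statements,
\[
M_q=C_0\sqrt{q\log q}\qquad\text{and}\qquad\eta_q=q^{-C_0q},
\]
where $C_0$ is a sufficiently large absolute constant.

\subsection{Realization of hafnian moments}

\begin{theorem}
\label{th:main}
Let $\X$ be any set and $\rho$ a symmetric positive semidefinite function on $\X\times\X$ with $\|\rho\|\le1$. There is a random field on $\X$, valued in $[-M_q,M_q]$, that is Gaussian to order $q$ with covariance $\rho$. If $\X$ is an abelian group and $\rho$ is translation invariant, the field can be chosen strictly stationary.
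\end{theorem}

By scaling, the bound is $M_q\|\rho\|^{1/2}$ for any covariance of finite norm.

\begin{remark}
\label{rem:lower}
The bound cannot be replaced by a number $M<\sqrt{q-2}$, even for a single point with unit variance. If $p$ is the largest even integer not exceeding $q$, then $|Z|\le M$ implies $M^2\ge\E(Z^p)/\E(Z^{p-2})=p-1\ge q-2$.
\end{remark}

For a real array $\Lambda=[\lambda_{k_1,\ldots,k_q}]$ with indices in $\{1,\ldots,n\}$, the gap $\gamma(\Lambda,\cE)$ of \citet{EL} is the infimum of $\sum\lambda_{k_1,\ldots,k_q}z_{k_1}\cdots z_{k_q}$ over $z\in\cE^n$. Theorem \ref{th:main} gives an estimate for it that is uniform in $n$.

\begin{corollary}
\label{cor:gap}
Let $N$ be a centered Gaussian vector in $\R^n$ with covariance matrix $R=[r_{k\ell}]\preceq I$. Every real polynomial $p$ of degree at most $q$ takes the value $\E(p(N))$ at some point of $[-M_q,M_q]^n$ that lies in the range of $R$. In particular,
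\[
\gamma(\Lambda,[-M_q,M_q])\le\sum_{k_1,\ldots,k_q=1}^n\lambda_{k_1,\ldots,k_q}\,\haf\,[r_{k_ik_j}]_{i,j=1}^q .
\]
\end{corollary}

\begin{remark}
\label{rem:BP}
For $q=2$ and $3$, the optimal bound is $1$, by the theorem of \citet{BP}. Apply that theorem to the span of the eigenvectors of a symmetric matrix $\Lambda$ with negative eigenvalues. It shows that $\gamma(\Lambda,[-1,1])$ is at most the sum of these eigenvalues, hence at most $\langle\Lambda,R\rangle$ whenever $0\preceq R\preceq I$. By convex separation, $R$ is the second moment of a law on $[-1,1]^n$, and a random sign removes the odd moments. This argument depends on the diagonalization of quadratic forms.
\end{remark}

\subsection{Realization of moments beyond hafnians}

The cumulants of order three and more need not vanish. Say that a symmetric function $c$ on $\X^k$ is \emph{$\eta$-dominated} by $\rho$ if, on every finite subset $\X_0$ of $\X$, with covariance matrix $R$,
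\begin{equation}
\label{eq:dom}
|\langle c,u\otimes v\rangle|\le\eta\,\langle u,R^{\otimes r}u\rangle^{1/2}\,\langle v,R^{\otimes s}v\rangle^{1/2}
\end{equation}
for all $r,s\ge1$ with $r+s=k$ and all real functions $u$ on $\X_0^r$ and $v$ on $\X_0^s$.

\begin{theorem}
\label{th:cum}
Let $\rho$ be as in Theorem \ref{th:main}. For $3\le k\le q$, let $c_k$ be a symmetric function on $\X^k$ that is $\eta_q$-dominated by $\rho$. There is a centered random field, valued in $[-M_q,M_q]$, with covariance $\rho$ and cumulant functions $c_3,\ldots,c_q$.
\end{theorem}

\begin{remark}
Some condition of this kind is needed even for $\cE=\R$. For example, if the fourth cumulant of a centered field vanishes, the Cauchy--Schwarz inequality shows that its third cumulant is $\sqrt2$-dominated by its covariance.
\end{remark}

\subsection{Matrix-valued constraints}

Theorems \ref{th:main} and \ref{th:cum} are derived from the diagonal case of the next result. The proof of that case uses the general one.

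\begin{theorem}
\label{th:pencil}
Let $H$ be a normalized pencil on $\R^m$, and let $\Delta_k$, $2\le k\le q$, be symmetric tensors of order $k$ with $\fl{\Delta_k}\le\eta_q$. There is a centered random vector $Y$ with $\kappa_k(Y)=g_k+\Delta_k$ for $2\le k\le q$ and
\[
\|H(Y)\|\le C_0\,q\log q.
\]
If $H$ is diagonal, this bound can be replaced by $M_q$.
\end{theorem}

\section{Bounded fields in a stationary setting}
\label{sec:stat}

A nonzero continuous covariance on $\R^d$ has an infinite norm. The usual models are nevertheless covered, after a decomposition into frequency bands.

\begin{theorem}[Spectral densities with power decay]
\label{th:cont}
Let $\rho(x,y)=\int_{\R^d}e^{i\langle\omega,x-y\rangle}f(\omega)\,{\rm d}\omega$, where $f$ is measurable and even, and
\[
0\le f(\omega)\le A(1+|\omega|)^{-d-\nu}
\]
for some $A,\nu>0$. There is a strictly stationary random field on $\R^d$, with continuous realizations, that is Gaussian to order $q$ with covariance $\rho$ and is bounded in absolute value by $C_{d,\nu}\sqrt{Aq\log q}$. The constant $C_{d,\nu}$ depends only on $d$ and $\nu$.
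\end{theorem}

This applies to the Mat\'ern, exponential and Gaussian covariances in any dimension, and to the spherical covariance in $\R^3$.

At order two, stationary covariances on $\Z^d$, or continuous ones on $\R^d$, need no spectral assumption: a cosine wave with a random frequency and a uniform phase is bounded and reproduces the covariance. This is no longer so at order four.

\begin{theorem}[An obstruction at order four]
\label{th:counter}
Let $\pi,\theta_1,\theta_2,\ldots$ be linearly independent over $\mathbb{Q}$, and let
\[
\rho(x,y)=\sum_{j\ge1}j^{-2}\cos(\theta_j(x-y)),\qquad x,y\in\Z.
\]
Then $\rho$ is the covariance of a centered stationary field valued in $[-\pi/\sqrt3,\pi/\sqrt3]$, but no field with a bounded codomain is Gaussian to order $4$ with covariance $\rho$.
\end{theorem}

Thus the assumption on $\|\rho\|$ in Theorem \ref{th:main} cannot be weakened to the compatibility of $\rho$ with a bounded codomain.

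\section{Concluding remarks}
\label{sec:concl}

For a covariance of norm at most $1$, the Gaussian moments of order at most $q$ are compatible with an interval whose length depends on $q$ alone. Compared with the independent case, the correlations and the size of the index set cost at most a factor of order $\sqrt{\log q}$.

We do not know whether this factor can be removed, or even whether the largest node of the Gauss--Hermite rule with $\lfloor q/2\rfloor+1$ nodes is always a valid bound, as it is for $q\le3$. The proofs use a fixed point and compactness, so they do not supply a practical simulation algorithm. The stationary fields obtained are not claimed to be ergodic.

\appendix

\section{A look at other codomains}
\label{app:other}

\subsection{Random fields valued in a finite set}

\citet[Appendix A.2]{EL} add a nugget effect to a covariance in order to reach the codomain $\Z\smallsetminus\{0\}$. For covariances of finite norm, this device works at every order, and finitely many values are enough.

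\begin{theorem}
\label{th:finite}
For each $q$ there is $d_q>0$ with the following property. Let $0<\alpha\le\beta$, and suppose that the covariance matrices of $\rho$ at distinct points have all their eigenvalues in $[\alpha,\beta]$. Let $\cE\subseteq\R$ be such that every real $s$ with $|s|\le(M_q+2\sqrt q)\sqrt\beta$ is at distance less than $d_q\sqrt\alpha$ from $\cE$. Then some random field valued in a finite subset of $\cE$ is Gaussian to order $q$ with covariance $\rho$.
\end{theorem}

The condition on $\cE$ holds for $\Z$ and $\Z\smallsetminus\{0\}$ as soon as $\alpha>d_q^{-2}$.

\subsection{Binary random fields}

\begin{corollary}
\label{cor:binary}
If $\rho$ is symmetric positive semidefinite and $\|\rho\|\le M_q^{-2}$, there is a random field valued in $\{-1,1\}$ that satisfies (\ref{eq:haf}) for all $k\le q$ and all \emph{distinct} points $x_1,\ldots,x_k$.
\end{corollary}

\section{Proofs}
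\label{app:proofs}

We use the following inequality of \citet{BL}. If $Y$ has a density proportional to $e^{-U}$ on an open convex set, with $U$ smooth and $\nabla^2U$ positive definite, then every smooth $f$ with $\E(f(Y)^2)<\infty$ satisfies
\begin{equation}
\label{eq:BL}
\Var f(Y)\le\E\,\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle(Y).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
The tilting of a Gaussian law by a determinant barrier, the matrix-weighted Poincar\'e inequality and the bound on the mean weight (Steps 1, 2 and 4) are adapted from \citet{AS1}; see also \citet{BK}, and \citet{CE} for Brascamp--Lieb inequalities with matrix weights. We give the proofs because we need a barrier that vanishes near the origin. Iterating a Poincar\'e inequality on polynomials, as in Step 3, is a known device \citep{AW}.

\medskip
\noindent\textbf{Step 1: the law of $Y$.}
Replace $H$ by $(H\oplus(-H))/\sqrt2$. This pencil is normalized, it is diagonal if $H$ is, and operator norms change by a factor $\sqrt2$. We may thus assume that $H(y)$ and $-H(y)$ have the same eigenvalues.

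Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. Define $\varphi$ on $(-\infty,1)$ by $\varphi=0$ on $(-\infty,1/2]$ and $\varphi''(\lambda)=4\chi(\lambda)(1-\lambda)^{-2}$. For $0\le\varepsilon\le1/200$, put
\[
L=\varepsilon H(y),\qquad K=\{y:\|L\|<1\},\qquad V=\tr\varphi(L),\qquad U=\tfrac12|y|^2+V,\qquad G=(I-L)^{-1}.
\]
Let $Y$ have density proportional to $e^{-U}$ on the convex set $K$. It is centered because $U$ is even. Inside expectations, functions of $y$ are evaluated at $Y$, and $\|F\|_p=(\E|F|^p)^{1/p}$.

The function $\varphi(\lambda)+4\log(1-\lambda)$ is affine near $1$. Hence $e^{-V}$ equals $\det(I-L)^4$ times a function of $L$ that is smooth and bounded on $\{\|L\|\le1\}$. It follows that $\|G\|^4e^{-V}$ and $|\nabla V|^2e^{-V}$ are bounded on $K$, and that the density, extended by zero, is locally Lipschitz. This justifies the integrals and the integrations by parts on $K$ below.

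Let $W=W(y)$ be the positive definite operator $F\mapsto GFG$ on square matrices. In an eigenbasis of $L$, with eigenvalues $\lambda_s$,
\[
\langle F,WF\rangle=\sum_{s,t}\frac{F_{st}^2}{(1-\lambda_s)(1-\lambda_t)}\ge\frac14|F|^2,
\qquad
\nabla^2V[h,h]=\varepsilon^2\sum_{s,t}\varphi_{st}\,H(h)_{st}^2,
\]
where $\varphi_{st}$ is the mean value of $\varphi''$ between $\lambda_s$ and $\lambda_t$. The second identity is the Daleckii--Krein formula for the derivative of $\varphi'(L)$ \citep[Chapter V]{Bhatia}.

The mean value of $(1-\lambda)^{-2}$ between $\lambda_s$ and $\lambda_t$ is $(1-\lambda_s)^{-1}(1-\lambda_t)^{-1}$. Moreover, $0\le4(1-\lambda)^{-2}-\varphi''(\lambda)\le64$, and $\varphi_{st}=0$ unless $\max(\lambda_s,\lambda_t)>1/2$. Therefore $V$ is convex and, for every integer $r\ge1$,
\begin{align}
\nabla^2U[h,h]&\ge\tfrac12|h|^2+4\varepsilon^2\langle H(h),WH(h)\rangle,\label{eq:low}\\
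\nabla^2V[h,h]&\le8\varepsilon^2\big\langle(2L)^rH(h),W\big((2L)^rH(h)\big)\big\rangle.\label{eq:up}
\end{align}
For (\ref{eq:up}), bound the indicator of $\max(\lambda_s,\lambda_t)>1/2$ by $(2\lambda_s)^{2r}+(2\lambda_t)^{2r}$. Since $V$ is convex, (\ref{eq:BL}) gives the Poincar\'e inequality
\begin{equation}
\label{eq:P}
\Var f\le\E|\nabla f|^2,
\end{equation}
and in particular $\E(YY^\top)\preceq I$.

\medskip
\noindent\textbf{Step 2: a weighted Poincar\'e inequality.}
For a matrix-valued polynomial $F$, put $\|F\|_W^2=\E\langle F,WF\rangle$ and $\bar F=(\E W)^{-1}\E(WF)$. Thus $\bar F$ is the orthogonal projection of $F$ on the constants for this norm. For a tuple of matrices, such as $\nabla F$, squared norms are summed over the components. We claim that
\begin{equation}
\label{eq:WP}
\|F-\bar F\|_W^2\le2\|\nabla F\|_W^2.
\end{equation}

Let $\cW=e^{-U}W$ and $\Gamma_j=\cW^{-1}\partial_j\cW$. Since $\partial_jG=\varepsilon GA_jG$,
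\[
(\partial_k\Gamma_j)F=\varepsilon^2A_jGA_kGF+\varepsilon^2FGA_kGA_j-(\partial_j\partial_kU)F.
\]
Given matrices $F_1,\ldots,F_m$, set $\tilde F_j=G^{1/2}F_jG^{1/2}$ and $\tilde A_j=\varepsilon G^{1/2}A_jG^{1/2}$, and define the four-index array $\Xi_{abcd}=\sum_j(\tilde A_j)_{ab}(\tilde F_j)_{cd}$. Then
\[
\sum_{j,k}\langle(\partial_k\Gamma_j)F_j,WF_k\rangle
=\sum_{j,k}\Big(\langle\tilde A_j\tilde A_k\tilde F_j,\tilde F_k\rangle+\langle\tilde F_j\tilde A_k\tilde A_j,\tilde F_k\rangle-(\partial_j\partial_kU)\langle\tilde F_j,\tilde F_k\rangle\Big).
\]
The first terms add up to $\sum\Xi_{abcd}\Xi_{bcad}\le|\Xi|^2$. By transposition, the second terms also add up to at most $|\Xi|^2$. Applying (\ref{eq:low}) to each entry of $(\tilde F_j)_j$ gives $\sum(\partial_j\partial_kU)\langle\tilde F_j,\tilde F_k\rangle\ge\frac12\sum|\tilde F_j|^2+4|\Xi|^2$. Hence
\begin{equation}
\label{eq:curv}
-\sum_{j,k}\langle(\partial_k\Gamma_j)F_j,\cW F_k\rangle\ge\frac12\sum_j\langle F_j,\cW F_j\rangle.
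\end{equation}

Let $O$ be a smooth bounded convex domain with closure in $K$. Write $\|F\|_O^2=\int_O\langle F,\cW F\rangle$, and let $\bar F_O$ be the corresponding projection of $F$ on the constants. Put $\cL f=\cW^{-1}\sum_j\partial_j(\cW\partial_jf)=\sum_j(\partial_j+\Gamma_j)\partial_jf$. The weight is smooth and uniformly positive on the closure of $O$, so the Neumann problem $\cL f=\bar F_O-F$, $\partial_nf=0$, has a smooth solution. We have $\partial_k\cL f=\cL\partial_kf+\sum_j(\partial_k\Gamma_j)\partial_jf$, and two integrations by parts give
\[
\|\cL f\|_O^2=\|\nabla^2f\|_O^2-\int_O\sum_{j,k}\langle(\partial_k\Gamma_j)\partial_jf,\cW\partial_kf\rangle+\int_{\partial O}\sum_{j,k}\mathrm{II}_{jk}\langle\partial_jf,\cW\partial_kf\rangle .
\]
Here $\mathrm{II}$ is the second fundamental form of $\partial O$, which arises on differentiating $\partial_nf=0$ along the boundary. It is positive semidefinite by convexity. Thus (\ref{eq:curv}) gives $\|\nabla f\|_O^2\le2\|F-\bar F_O\|_O^2$, and
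\[
\|F-\bar F_O\|_O^2=\int_O\sum_j\langle\partial_jf,\cW\partial_jF\rangle\le\sqrt2\,\|F-\bar F_O\|_O\,\|\nabla F\|_O.
\]
Letting $O$ increase to $K$ proves (\ref{eq:WP}).

\medskip
\noindent\textbf{Step 3: multiplication of polynomials by the pencil.}
For a polynomial $F$ with values in a Euclidean space, let $\nabla^jF$ be the tuple of its ordered partial derivatives of order $j$, and put
\[
\pn{F}=\sum_{j\ge0}|\E\nabla^jF|.
\]
By (\ref{eq:P}), $\|F\|_2\le|\E F|+\|\nabla F\|_2$. Iterating, $\|\nabla^jF\|_2\le\pn{\nabla^jF}\le\pn{F}$ for all $j\ge0$. If $F$ is matrix-valued of degree at most $D$, and $HF$ denotes $y\mapsto H(y)F(y)$, then
\begin{equation}
\label{eq:mult}
\pn{HF}\le2(D+1)\pn{F},\qquad\pn{FH}\le2(D+1)\pn{F}.
\end{equation}
Indeed, $\E\nabla^j(HF)$ is the sum of $\E(H\nabla^jF)$ and of $j$ rearrangements of the tuple $(A_i\,\E\nabla^{j-1}F)_i$. By (\ref{eq:norm}), each rearrangement has norm at most $|\E\nabla^{j-1}F|$. By (\ref{eq:norm}) and $\E(YY^\top)\preceq I$,
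\[
|\E(H\nabla^jF)|^2=\Big|\sum_iA_i\,\E(Y_i\nabla^jF)\Big|^2\le\sum_i|\E(Y_i\nabla^jF)|^2\le\|\nabla^jF\|_2^2\le\pn{F}^2,
\]
and this term vanishes for $j>D$. Summing over $j$ gives the first inequality in (\ref{eq:mult}); the second follows by transposition.

\medskip
\noindent\textbf{Step 4: the mean of the weight.}
Let $\mu=\|\E W\|$, and suppose for the moment that $\mu\le4$. We have $|\bar F-\E F|\le\|F-\bar F\|_2\le2\|F-\bar F\|_W$. By (\ref{eq:WP}),
\[
\|F\|_W\le\|F-\bar F\|_W+2|\bar F|\le2|\E F|+8\|\nabla F\|_W.
\]
This also holds for tuples of matrices. Iterating, for $F$ of degree at most $D$,
\begin{equation}
\label{eq:Wpoly}
\|F\|_W\le2\cdot8^D\pn{F}.
\end{equation}

Let $F_0$ be a unit eigenvector of $\E W$ for the eigenvalue $\mu$, and take $F=(I-L)F_0(I-L)$. Then $WF=F_0$ and $\bar F=F_0/\mu$. By (\ref{eq:mult}), $\pn{F-F_0}\le4\varepsilon+8\varepsilon^2\le5\varepsilon$. Applying (\ref{eq:WP}), and then (\ref{eq:Wpoly}) to $\nabla F$, we get
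\[
1-5\varepsilon-\frac1\mu\le\E\langle F,F_0\rangle-\frac1\mu=\|F-\bar F\|_W^2\le2(80\varepsilon)^2.
\]
As $\varepsilon\le1/200$, this forces $\mu<2$. So $\mu$ never belongs to $[2,4]$. By dominated convergence, $\mu$ is continuous in $\varepsilon$, and it equals $1$ at $\varepsilon=0$. Hence $\mu<2$, and (\ref{eq:Wpoly}) holds, for all $\varepsilon\le1/200$.

\medskip
\noindent\textbf{Step 5: the Hessian of the barrier is small on polynomials.}
We show that every polynomial mapping $w:\R^m\to\R^m$ of degree at most $q$ satisfies
\begin{equation}
\label{eq:theta}
\big(\E\,\nabla^2V[w,w]\big)^{1/2}\le\theta\,\pn{w},
\end{equation}
with the following values of $\theta$.

\emph{General case: $\theta=8^qe^{-r}$, if $r\ge q$ is an integer and $\varepsilon=1/(200r)$.} Let $F(y)=(2\varepsilon H(y))^rH(w(y))$, a polynomial of degree at most $q+r$. By (\ref{eq:norm}), $\pn{H(w)}\le\pn{w}$. Using (\ref{eq:mult}) $r$ times gives $\pn{F}\le(8\varepsilon r)^r\pn{w}$. By (\ref{eq:up}) and (\ref{eq:Wpoly}), the left side of (\ref{eq:theta}) is at most $4\sqrt2\,\varepsilon\,8^q(64\varepsilon r)^r\pn{w}\le8^qe^{-r}\pn{w}$.

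\emph{Diagonal case: $\theta=C2^q\exp(-1/(50\varepsilon^2))$, for any $0<\varepsilon\le1/200$.} Write $H(y)=\diag(\langle u_i,y\rangle)$. The $u_i$ come in opposite pairs, and $\sum_i\langle u_i,y\rangle^2\le|y|^2$. For $u_i\ne0$, put $s=\varepsilon|u_i|\le\varepsilon$. The variable $\lambda_i=\varepsilon\langle u_i,Y\rangle$ has a density on $(-1,1)$ proportional to
\[
e^{-\varphi(\lambda)-\varphi(-\lambda)}\,e^{-\lambda^2/(2s^2)}\,p(\lambda).
\]
The function $p$ is a marginal of an even log-concave function. It is thus even and log-concave by Pr\'ekopa's theorem \citep[see][]{BL}, hence non-increasing in $|\lambda|$. The function $(\varphi'')^2e^{-\varphi}$ is bounded and vanishes below $1/2$. Comparing the integral over $[1/2,1)$ with the mass of $[-1/4,1/4]$ gives $\E(\varphi''(\lambda_i)^2)\le C\exp(-3/(32\varepsilon^2))$. By the Cauchy--Schwarz inequality,
\[
\E\,\nabla^2V[w,w]=\varepsilon^2\sum_i\E\big(\varphi''(\lambda_i)\langle u_i,w\rangle^2\big)\le Ce^{-3/(64\varepsilon^2)}\sum_i\|\langle u_i,w\rangle\|_4^2.
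\]
Applying (\ref{eq:P}) to $|F|^2$ gives $\|F\|_4^4\le\|F\|_2^4+4\|F\|_4^2\|\nabla F\|_4^2$, so that $\|F\|_4^2\le\|F\|_2^2+4\|\nabla F\|_4^2$. Iterating, the last sum is at most $\sum_{j\le q}4^j\|\nabla^jw\|_2^2\le4^{q+1}\pn{w}^2$. This proves (\ref{eq:theta}).

\medskip
\noindent\textbf{Step 6: the cumulants.}
Let $\Psi(t)=\log\E e^{\langle t,Y\rangle}$. The Appell polynomials $P_a$ of $Y$, with values in the symmetric tensors of order $a$, are defined by
\[
e^{\langle t,y\rangle-\Psi(t)}=\sum_{a\ge0}\frac{\langle t^{\otimes a},P_a(y)\rangle}{a!}.
\]
For a symmetric tensor $B$ of order $a$, put $P_B=\langle B,P_a\rangle$. Let $1\le a\le q$, and let $B_l$ be the tensor obtained by fixing one index of $B$ at $l$. Then $\E P_B=0$ and $\partial_lP_B=aP_{B_l}$. Consequently, $\pn{P_B}=a!\,|B|$, and the mapping $w_B=(P_{B_l})_{l=1}^m$ satisfies $\pn{w_B}=(a-1)!\,|B|$.

Put $\nabla^*w=\langle\nabla U,w\rangle-\operatorname{div}w$. For polynomials $f$ and $w$,
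\[
\E(f\,\nabla^*w)=\E\langle\nabla f,w\rangle,\qquad\partial_l\nabla^*w=w_l+(\nabla^2V\,w)_l+\nabla^*(\partial_lw).
\]
The function $e_B=\nabla^*w_B-P_B$ has zero mean. Since $\partial_lw_B=(a-1)w_{B_l}$, we obtain
\[
\partial_le_B=(\nabla^2V\,w_B)_l+(a-1)e_{B_l},
\]
where the last term is absent if $a=1$. Apply (\ref{eq:BL}), noting that $\nabla^2V(I+\nabla^2V)^{-1}\nabla^2V\preceq\nabla^2V$. Together with (\ref{eq:theta}), this gives
\[
\|e_B\|_2\le\theta\,(a-1)!\,|B|+(a-1)\Big(\sum_l\|e_{B_l}\|_2^2\Big)^{1/2}.
\]
By induction on $a$, $\|e_B\|_2\le\theta\,a!\,|B|$.

Let $D_{ab}=\E(P_a\otimes P_b)$, viewed as a bilinear form on tensors of orders $a$ and $b$. Let $D^0_{ab}$ be the same object for the standard Gaussian law, for which $e_B=0$. Both have operator norm at most $a!\,b!$, and they coincide if $a=0$ or $b=0$. For symmetric $B$ and $B'$ of orders $a,b\in\{1,\ldots,q\}$,
\[
D_{ab}(B,B')=\E\big((\nabla^*w_B-e_B)P_{B'}\big)=b\sum_lD_{a-1,b-1}(B_l,B'_l)-\E(e_BP_{B'}).
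\]
As $\sum_l|B_l||B'_l|\le|B||B'|$, induction gives
\begin{equation}
\label{eq:D}
\|D_{ab}-D^0_{ab}\|\le a\cdot a!\,b!\,\theta.
\end{equation}

Finally,
\[
\Psi(s+t)-\Psi(s)-\Psi(t)=\log\sum_{a,b\ge0}\frac{D_{ab}(s^{\otimes a},t^{\otimes b})}{a!\,b!}.
\]
Let $a,b\ge1$ and $k=a+b\le q$, and differentiate $a$ times in $s$ and $b$ times in $t$ at the origin. The corresponding flattening of $\kappa_k(Y)$ equals
\[
\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{J\in\pi}D_{a_Jb_J},
\]
where $\pi$ runs over the partitions of the $k$ indices, and the block $J$ contains $a_J$ row indices and $b_J$ column indices. The same formula with $D^0$ gives $g_k$. Each product is a Kronecker product, up to permutations of rows and columns. Changing one factor at a time and using (\ref{eq:D}), it differs from its Gaussian counterpart by at most $k\cdot k!\,\theta$ in operator norm. There are at most $k^k$ partitions, so
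\[
\fl{\kappa_k(Y)-g_k}\le k^k(k!)^2\theta\le q^{3q}\theta.
\]

In the general case, take $r=\lceil7\log(1/\delta)\rceil\ge q$. Then $q^{3q}\theta\le q^{6q}e^{-r}\le\delta$, because $q^q\le1/\delta$. In the diagonal case, take $\varepsilon^{-2}=C\log(1/\delta)$ with $C$ large enough. In both cases $\|H(Y)\|<1/\varepsilon$, which gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Put $\tau=q^q\eta$, and let $T_2,\ldots,T_q$ be any symmetric tensors with $\fl{T_k}\le\tau$. Let $X$ be the value of (\ref{eq:Phi}) at independent standard Gaussian vectors. It is centered.

For $2\le r\le q$, the diagram formula \citep{PT} expresses $\kappa_r(X)$ as a sum over connected pairings, as follows. Each of $r$ labeled vertices carries one of the $2(q-1)$ terms of (\ref{eq:Phi}). This is either a \emph{linear vertex}, with tensor $I/\sqrt{q-1}$, or a \emph{$T$-vertex}, with some tensor $T_k$. One index at each vertex is free. Each of the others belongs to one of the vectors $y_j$, and is contracted with an index at another vertex that belongs to the same vector. The resulting graph must be connected. It has no loops, since no term contains the same vector twice.

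We claim that a diagram with $t$ $T$-vertices has flattening norm at most $\tau^t$. The argument is the input--output ordering of \citet{MS}. A flattening declares each vertex to be an input or an output, according to the side on which its free index lies, and both types occur. By connectedness, some input is adjacent to some output. List these two vertices in that order. Then add the remaining vertices one by one, each adjacent to a vertex already listed, placing inputs at the front and outputs at the back. Orient every edge from the earlier to the later vertex.

Each input now has an outgoing edge, and each output has an incoming edge. So every vertex has at least one incoming and one outgoing index. The flattening of the diagram is therefore a product of operators, one per vertex, each of which is a flattening of the vertex tensor, tensored with an identity. This proves the claim.

The diagrams with $t=0$ have two vertices and contribute $g_r$. Those with $t=1$ are stars centered at $T_r$, and there are $r!$ of them. Thus
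\[
\kappa_r(X)=g_r+r!\,(q-1)^{-(r-1)/2}\,T_r+Q_r(T_2,\ldots,T_q),
\]
where $Q_r$, the sum of the diagrams with $t\ge2$, is a symmetric tensor depending continuously on the $T_k$. There are at most $(2q)^q$ choices of terms. Every linear vertex is attached to a $T$-vertex, so the pairing is determined by the partners of the indices of the $T$-vertices. This leaves at most $q^{qt}$ pairings. As $q^q\tau\le1/2$,
\[
\fl{Q_r}\le(2q)^q\sum_{t\ge2}(q^q\tau)^t\le q^{5q}\tau^2=q^{7q}\eta^2\le\eta.
\]
Hence the continuous mapping
\[
(T_r)_{r=2}^q\longmapsto\Big(\frac{(q-1)^{(r-1)/2}}{r!}\,(\Delta_r-Q_r)\Big)_{r=2}^q
\]
sends the compact convex set $\{\max_r\fl{T_r}\le\tau\}$ of tuples of symmetric tensors into itself. Brouwer's theorem provides a fixed point, which has the required property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:replace}]
Apply Lemma \ref{lem:poly} with $\eta=b^{-7q}$, and put $\tau=q^q\eta$. We construct $Y_1,\ldots,Y_{q-1}$ successively, each being a $q$-design conditionally on the previous ones. By Tchakaloff's theorem \citep{BT}, a design can be replaced by one that takes finitely many values, all within its support. We always do so, which avoids questions of measurability.

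Fix the values of $Y_1,\ldots,Y_{j-1}$. For each $k>j$ such that $S_k=T_k[Y_1,\ldots,Y_{j-1}]$ is nonzero, put $\hat S_k=S_k/\fl{S_k}$. This is a symmetric tensor of order $k-j+1\ge2$. Consider the following pencils in $y\in\R^m$:
\begin{enumerate}
\item $H(y)$;
\item $H(\hat S_{j+1}[y])$;
\item $\begin{pmatrix}0&F(y)\\F(y)^\top&0\end{pmatrix}$, where $k\ge j+2$ and $F(y)$ is a flattening of $\hat S_k[y]$. By symmetry, one flattening for each number of row indices is enough.
\end{enumerate}
The second pencil is normalized, because $\hat S_{j+1}$ is a matrix of norm $1$. For the third, write $F(y)=\sum_iy_iF_i$. The block row $(F_1,\ldots,F_m)$, the corresponding block column and the mapping $y\mapsto F(y)$ are all flattenings of $\hat S_k$. Hence $\sum_iF_iF_i^\top\preceq I$, $\sum_iF_i^\top F_i\preceq I$ and $|F(y)|\le|y|$.

The list contains at most $q^2$ pencils, so their direct sum divided by $2q$ is normalized. Since $b$ is admissible, there is a $q$-design $Y_j$ at which all of them have norm at most $2qb$. By induction on $j$,
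\[
\|H(Y_j)\|\le2qb,\qquad\fl{T_k[Y_1,\ldots,Y_j]}\le\tau(2qb)^j\ \ (k\ge j+2),\qquad\|H(T_{j+1}[Y_1,\ldots,Y_j])\|\le\tau(2qb)^j.
\]
As $2\le q\le b$, the vector $X=\Phi(Y_1,\ldots,Y_{q-1})$ satisfies
\[
\|H(X)\|\le2q^{3/2}b+\tau(2qb)^q\le2b^{5/2}+1\le b^5.
\]

The mapping $\Phi$ is affine in each of its arguments. If $p$ is a polynomial of degree at most $q$, then $p\circ\Phi$ has degree at most $q$ in each argument. Integrating over $Y_{q-1}$, then $Y_{q-2}$, and so on, shows that $\E(p(X))$ has the same value as for independent standard Gaussian arguments. Hence $X$ has the cumulants given by Lemma \ref{lem:poly}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pencil}]
Fix $m$ and $q$. Let $b\ge q$ be admissible, and put $\sigma=b^{-5}$ and $\delta=b^{-12q}/2$. Suppose that $\fl{\Delta_k}\le\delta$ for all $k$. Let $Y_0$ be given by Lemma \ref{lem:approx} with accuracy $\delta$. The tensors
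\[
\Delta'_k=\sigma^{-k}\Big(\Delta_k-(1-\sigma^2)^{k/2}\big(\kappa_k(Y_0)-g_k\big)\Big)
\]
satisfy $\fl{\Delta'_k}\le2\delta b^{5q}=b^{-7q}$. Let $X$ be given by Lemma \ref{lem:replace} for these tensors, independent of $Y_0$, and set
\[
Y=\sqrt{1-\sigma^2}\,Y_0+\sigma X.
\]
Cumulants of independent vectors add, so $Y$ is centered and $\kappa_k(Y)=g_k+\Delta_k$ for $2\le k\le q$. Also $\|H(\sigma X)\|\le1$. Therefore
\begin{equation}
\label{eq:improve}
\|H(Y)\|\le C_1q\log b,\qquad\text{and}\qquad\|H(Y)\|\le C_1\sqrt{q\log b}\ \text{ if $H$ is diagonal.}
\end{equation}

Taking all $\Delta_k=0$ shows that $C_1q\log b$ is admissible whenever $b\ge q$ is. Choose $C_2$ so large that $b_0=C_2q\log q\ge q$ and $C_1q\log b\le b/2$ for all $b\ge b_0$. Some finite number, possibly depending on $m$, is admissible: a product of Gauss--Hermite rules is a bounded $q$-design, and $\|H(y)\|\le|y|$ for every normalized pencil. Halving it repeatedly gives an admissible number at most $b_0$. Hence $b_0$ is admissible, whatever $m$ may be.

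It remains to apply (\ref{eq:improve}) with $b=b_0$. Since $\log b_0\le C\log q$, we have $\eta_q\le b_0^{-12q}/2$, and the stated bounds hold, for $C_0$ large enough.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:cum}]
The existence claim in Theorem \ref{th:main} is the case $c_k=0$ of Theorem \ref{th:cum}. Consider first $n$ distinct points, with covariance matrix $R$ of rank $m$. If $m=0$, the zero vector has the required cumulants. Otherwise write $R=\Sigma\Sigma^\top$, where $\Sigma$ is an $n\times m$ matrix of rank $m$. Since $\|\Sigma\|\le1$, the diagonal pencil $H(y)=\diag(\Sigma y)$ is normalized.

By (\ref{eq:dom}) with $r=1$, the restriction of $c_k$ to these points vanishes when any of its indices is contracted with a vector of $\ker R$. It therefore equals $\Sigma^{\otimes k}\Delta_k$ for a symmetric tensor $\Delta_k$ on $\R^m$. As $\Sigma^\top$ is onto, (\ref{eq:dom}) says that $\fl{\Delta_k}\le\eta_q$. Take $\Delta_2=0$, and let $Y$ be given by Theorem \ref{th:pencil}. Then $\Sigma Y$ lies in $[-M_q,M_q]^n$ and has the required cumulants.

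For a general index set, consider the Radon probability measures on the compact space $[-M_q,M_q]^\X$. They form a weakly compact set. The prescribed cumulants determine the moments of order at most $q$, and each moment identity defines a closed convex subset. We have just shown that finitely many of these subsets always intersect. So their total intersection is non-empty, compact and convex. In the translation invariant case of Theorem \ref{th:main}, the translations act on this intersection as commuting continuous affine mappings. The Markov--Kakutani theorem gives an invariant law.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
The vector $Z$ given by Theorem \ref{th:main} is centered with covariance $R$, so it lies in the range of $R$. Thus $\E(p(N))=\E(p(Z))$ lies between the minimum and the maximum of $p$ on the intersection of this range with the cube. That intersection is compact and connected, so the value is attained. The last claim follows from (\ref{eq:haf}).
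\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cont}]
Let $f_0$ be the restriction of $f$ to $\{|\omega|\le1\}$ and, for $j\ge1$, let $f_j$ be its restriction to $\{2^{j-1}<|\omega|\le2^j\}$. Let $\rho_j$ be the corresponding covariances. By Parseval's identity, the covariance $(k,\ell)\mapsto\rho_j(2^{-j}k,2^{-j}\ell)$ on $\Z^d$ has norm at most
\[
\beta_j=(2\pi)^d2^{jd}\sup f_j\le(2\pi)^d2^{d+\nu}A\,2^{-j\nu}.
\]
Theorem \ref{th:main} gives a stationary field $S_j$ on $\Z^d$, Gaussian to order $q$ with this covariance, with $|S_j|\le M_q\sqrt{\beta_j}$.

Let $\psi$ be a real even Schwartz function whose Fourier transform equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Poisson's summation formula gives
\begin{equation}
\label{eq:Poisson}
\sum_{k\in\Z^d}\psi(x-k)e^{i\langle\omega,k\rangle}=e^{i\langle\omega,x\rangle},\qquad|\omega|\le1.
\end{equation}
Let $U_j$ be uniform on $[0,1]^d$, with all the $S_j$ and $U_j$ independent, and define
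\[
Z_j(x)=\sum_{k\in\Z^d}\psi(2^jx+U_j-k)\,S_j(k).
\]
This field is stationary on $\R^d$ and continuous. It is bounded by $M_q\sqrt{\beta_j}\sup_x\sum_k|\psi(x-k)|$. Given $U_j$, it is a linear transform of $S_j$, hence Gaussian to order $q$, and its covariance is $\rho_j$ by (\ref{eq:Poisson}). These conditional moments do not depend on $U_j$, so they are also the unconditional ones. The series $\sum_jZ_j$ converges uniformly, and additivity of cumulants shows that its sum has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:counter}]
Let $J$ equal $j$ with probability $6/(\pi j)^2$, and let $U$ be independent and uniform on $[0,2\pi]$. The field $(\pi/\sqrt3)\cos(\theta_Jx+U)$ proves the first claim.

Suppose now that $|Z|\le M$ and that $Z$ is Gaussian to order $4$ with covariance $\rho$. By the mean ergodic theorem for second-order stationary sequences, the averages $(2/N)\sum_{x=1}^NZ(x)\cos(\theta x)$ converge in $L^2$. The limit is zero unless $\theta\equiv\pm\theta_j$ modulo $2\pi$ for some $j$, and the limit $\xi_j$ for $\theta=\theta_j$ satisfies $\E(\xi_j^2)=j^{-2}$. The averages are bounded, so they also converge in $L^4$, and $\E(\xi_j^4)=3j^{-4}$. H\"older's inequality gives
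\[
\E|\xi_j|\ge\frac{\E(\xi_j^2)^{3/2}}{\E(\xi_j^4)^{1/2}}=\frac1{\sqrt3\,j}.
\]

For signs $s_1,\ldots,s_n$, the Riesz product $P(x)=\prod_{j\le n}(1+s_j\cos\theta_jx)$ is non-negative. It is the sum of $1+\sum_js_j\cos\theta_jx$ and of cosines whose frequencies differ, modulo $2\pi$, from $0$ and from every $\pm\theta_i$. Averaging $|Z(x)P(x)|\le MP(x)$ over $x$ gives $|\sum_{j\le n}s_j\xi_j|\le2M$. This holds for all choices of signs, so $\sum_{j\le n}|\xi_j|\le2M$. Taking expectations contradicts the divergence of $\sum1/j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
The Gauss--Hermite rule with $q+1$ nodes $t_0,\ldots,t_q$ has positive weights, and $|t_i|\le2\sqrt q$. For distinct nodes, the weights that reproduce the standard Gaussian moments of orders $0,\ldots,q$ solve a Vandermonde system, so they depend continuously on the nodes. Choose $d_q$ such that the nodes remain distinct and the weights positive when each node moves by less than $d_q$.

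By compactness, some finite subset $\cE_0$ of $\cE$ satisfies the same density assumption as $\cE$. For $|s|\le M_q\sqrt\beta$, move each point $s+\sqrt\alpha\,t_i$ to a nearest point of $\cE_0$. This gives a probability law $\nu_s$ on $\cE_0$ whose moments up to order $q$ are those of the Gaussian law with mean $s$ and variance $\alpha$.

On a finite set of points with covariance matrix $R$, apply Theorem \ref{th:main} to $R-\alpha I$. It gives a vector $S$ with coordinates bounded by $M_q\sqrt\beta$. Given $S$, draw the $Z_i$ independently with laws $\nu_{S_i}$. Up to order $q$, $Z$ has the moments of the sum of $S$ and an independent Gaussian vector with covariance $\alpha I$. So $Z$ is Gaussian to order $q$ with covariance $R$. The passage to $\X$ follows from the compactness of $\cE_0^\X$, as in the proof of Theorem \ref{th:cum}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
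On a finite set of points, Theorem \ref{th:main} gives a vector $S$ with coordinates in $[-1,1]$ that is Gaussian to order $q$ with covariance $\rho$. Given $S$, draw independent signs with means $S_i$. Their moments at distinct points are those of $S$. Compactness of $\{-1,1\}^\X$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adamczak and Wolff(2015)]{AW}
Adamczak, R., Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probability Theory and Related Fields}, 162, 531--586.

\bibitem[Akbas and Sra(2026a)]{AS1}
Akbas, E., Sra, S. (2026a). A proof of the Matrix Spencer conjecture. arXiv:2608.28816.

\bibitem[Akbas and Sra(2026b)]{AS2}
Akbas, E., Sra, S. (2026b). Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.

\bibitem[Austrin and H{\aa}stad(2011)]{AH}
Austrin, P., H{\aa}stad, J. (2011). Randomly supported independence and resistance. \emph{SIAM Journal on Computing}, 40, 1--27.

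\bibitem[Ball and Prodromou(2009)]{BP}
Ball, K.M., Prodromou, M. (2009). A sharp combinatorial version of Vaaler's theorem. \emph{Bulletin of the London Mathematical Society}, 41, 853--858.

\bibitem[Bansal and Kook(2026)]{BK}
Bansal, N., Kook, Y. (2026). A simpler proof of the Matrix Spencer theorem. arXiv:2609.16100.

\bibitem[Bayer and Teichmann(2006)]{BT}
Bayer, C., Teichmann, J. (2006). The proof of Tchakaloff's theorem. \emph{Proceedings of the American Mathematical Society}, 134, 3035--3040.

\bibitem[Bhatia(1997)]{Bhatia}
Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Brascamp and Lieb(1976)]{BL}
Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 366--389.

\bibitem[Cordero-Erausquin(2019)]{CE}
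Cordero-Erausquin, D. (2019). On matrix-valued log-concavity and related Pr\'ekopa and Brascamp--Lieb inequalities. \emph{Advances in Mathematics}, 351, 96--116.

\bibitem[Emery and Lantu\'ejoul(2026)]{EL}
Emery, X., Lantu\'ejoul, C. (2026). On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740.

\bibitem[Isserlis(1918)]{Isserlis}
Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. \emph{Biometrika}, 12, 134--139.

\bibitem[Mingo and Speicher(2012)]{MS}
Mingo, J.A., Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. \emph{Journal of Functional Analysis}, 262, 2272--2288.

\bibitem[Peccati and Taqqu(2011)]{PT}
Peccati, G., Taqqu, M.S. (2011). \emph{Wiener Chaos: Moments, Cumulants and Diagrams}. Springer.

\end{thebibliography}

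\end{document}
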